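# On the Minimax Rates of Energy-Based Models in Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies allow energy-based models (EBMs) to be trained and evaluated without a partition function. For shallow neural network energies on the sphere $\mathbb S^d$, Domingo-Enrich, Bietti, Vanden-Eijnden and Bruna gave the rate $n^{-1/(k+3)}$ in these discrepancies when the target has hidden $k$-dimensional structure. We determine how far this can be improved. Every target with finite Fisher information $I$ can be learned with error of order $(d+\sqrt I)/\sqrt n$, with no structural assumption. This rate is minimax optimal for Gaussian kernel test functions, and for ReLU test functions the bounds match up to a factor $\log d$ on $\sqrt I$. Our estimator averages the stationary energies of diffusions driven by the test functions. In contrast, an estimator that selects from a given class of Lipschitz energies can need $2^d$ samples for constant accuracy, even when the class contains the target. The exact worst-case rate of such estimators over finite classes is $n^{-2/(d+2)}$ for $d\ge4$.

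## 1 Introduction

An energy-based model describes a distribution by a density proportional to $e^{-f}$. The normalizing constant is rarely available, which motivates criteria that depend only on $\nabla f$. Stein discrepancies are such criteria. They measure how badly the data violate the model's integration-by-parts identity over a class of test functions.

Domingo-Enrich et al. (2021), henceforth DBVB, studied the EBM that minimizes an empirical Stein discrepancy over a ball of shallow ReLU networks. For target energies that are sums of functions of $k$-dimensional projections, they obtained the rate $n^{-1/(k+3)}$, and attributed the absence of $d$ from the exponent to this structure. Their statistical error is of order $d^{3/2}/\sqrt n$ up to a logarithm, and they asked whether its dependence on $d$ is necessary.

It is not clear in advance what the best rate should be. For an integral probability metric with a small test class, the empirical measure converges at rate $n^{-1/2}$ whatever the target. Here the empirical measure is not a candidate, because the model must have a score, and estimating the score in $L^2$ is cursed by dimension. Stein discrepancies also lack a triangle inequality, which turns out to matter a great deal.

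Our contributions are the following:

- We construct EBM estimators that attain the parametric rate for every target with finite Fisher information, without knowing that information (Theorem 1).
- We prove matching lower bounds for all estimators. A dependence on the ambient dimension is necessary, and the correct dependence is linear (Theorem 2 and Proposition 3).
- We show that selecting an energy from a prescribed class is cursed by dimension, and find the exact exponent (Theorem 4). In particular, Theorems 2 and 3 of DBVB do not hold for arbitrary classes with bounded gradients.

## 2 Related work

Computable Stein discrepancies were introduced by Gorham and Mackey (2015) and kernelized by Liu et al. (2016) and Chwialkowski et al. (2016). Barp et al. (2019) proved asymptotic normality of minimum Stein discrepancy estimators in parametric models, and Grathwohl et al. (2020) trained EBMs with neural test functions. Domingo-Enrich and Mroueh (2021) separated the discrepancies given by neural and kernel test functions. Liu et al. (2026) survey the area. The closest work to ours is DBVB, and we know of no earlier minimax analysis with a Stein discrepancy as the loss.

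Other minimax results concern different problems. Cribeiro-Ramallo et al. (2025) and Gogolashvili (2026) estimate the *value* of a kernel Stein discrepancy for a given model. Singh et al. (2018) use integral probability metrics as losses. Wibisono et al. (2024) show that the rate for estimating a Lipschitz score in squared $L^2$ error is $n^{-2/(d+4)}$, up to logarithms. In total variation, restricting the output to a given class only changes the best approximation factor from 2 to 3 (Bousquet et al., 2019).

Our algorithms follow the scheme of Blackwell approachability (Blackwell, 1956; Abernethy et al., 2011) and defensive forecasting (Vovk et al., 2005). Farina and Perdomo (2026) use that scheme to build generative models that pass moment tests at the root-$n$ rate. Responding with a stationary distribution is a device from internal regret minimization (Hart and Mas-Colell, 2000; Blum and Mansour, 2007). The identity in Lemma 5 is a form of the orthogonality used to decompose entropy production (Van den Broeck and Esposito, 2010). What we add is that this response answers a Stein test with a gradient field, for all targets at once, while controlling its own variance.

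## 3 Setting

We use the spherical setting of DBVB.

**Notation.** Let $d\ge2$ and $m=d+1$. The uniform probability measure on $\mathbb S^d\subset\mathbb R^m$ is $\tau$, and $\nabla$ is the Riemannian gradient, viewed as a vector in $\mathbb R^m$. Lipschitz constants refer to geodesic distance. We write $\sigma(u)=\max(u,0)$ and $\sigma_\theta(x)=\sigma(\langle\theta,x\rangle)$. The ball of radius $\beta$ in a normed space $V$ is $\mathcal B_V(\beta)$. The samples $x_1,\dots,x_n$ are i.i.d. from $\nu$, with empirical measure $\nu_n$. Unless stated otherwise, $c,C>0$ are absolute constants.

### 3.1 Energy-based models and Stein discrepancies

A Lipschitz energy $f$ defines the probability measure $d\nu_f\propto e^{-f}d\tau$. For Lipschitz $h:\mathbb S^d\to\mathbb R^m$, put

$$\operatorname{div}h=\sum_{i=1}^m\nabla_ih_i-d\,\langle x,h\rangle,\qquad T_fh=\operatorname{div}h-\langle\nabla f,h\rangle .$$

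Here $\operatorname{div}h$ is the Riemannian divergence of the tangential part of $h$, and $T_fh$ is the trace of the Stein operator of DBVB. For a symmetric class $\mathcal H$,

$$\mathrm{SD}_{\mathcal H}(\nu,\nu_f)=\sup_{h\in\mathcal H}\mathbb E_\nu[T_fh].$$

A target $d\nu=p\,d\tau$ has **finite Fisher information** if $\sqrt p\in W^{1,2}$. Then $p\in W^{1,1}$, the score is $s_\nu=\nabla p/p$, and $I(\nu)=\mathbb E_\nu|s_\nu|^2<\infty$. Integration by parts gives

$$\mathbb E_\nu[T_fh]=-\mathbb E_\nu\langle\nabla f+s_\nu,h\rangle.\tag{1}$$

An **estimator** is a measurable, possibly randomized, rule that maps the samples to a Lipschitz energy $\hat f$. We write $\hat\nu=\nu_{\hat f}$. The estimator is **proper** for a class $\mathcal F$ if $\hat f$ always lies in $\mathcal F$. Any minimizer of an empirical criterion over $\mathcal F$ is proper.

### 3.2 Neural network and kernel classes

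Following Bach (2017), $\mathcal F_1$ consists of the functions $\int_{\mathbb S^d}\sigma_\theta\,d\gamma(\theta)$, normed by the least total variation of $\gamma$. The space $\mathcal F_2\subset\mathcal F_1$ uses the $L^2(\tau)$ norm of the density of $\gamma$ instead. We have $\|\nabla f\|_\infty\le\|f\|_{\mathcal F_1}\le\|f\|_{\mathcal F_2}$. Derivatives at sample points are taken under the integral, with $\sigma'=\mathbf 1_{(0,\infty)}$ and a representing measure of least total variation.

**Neural test functions.** $\mathrm{SD}_{\mathcal F_1}$ is the discrepancy for $\mathcal H=\{h:\sum_i\|h_i\|^2_{\mathcal F_1}\le1\}$.

**Kernel test functions.** Let $K$ be a $C^2$ positive definite kernel with $K(x,x)=1$, and let $\mathcal H_0$ be its reproducing kernel Hilbert space. As in DBVB, $\mathrm{KSD}$ is the *square* of the discrepancy for the unit ball of $\mathcal H_0^m$.

In statements covering both cases, $D$ denotes either $\mathrm{SD}_{\mathcal F_1}$ or $\sqrt{\mathrm{KSD}}$ for the Gaussian kernel $K(x,y)=e^{-|x-y|^2/2}$.

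## 4 Statistical guarantees and lower bounds for Stein discrepancy EBMs

This section states our results. Their proofs are collected in Appendix A.

### 4.1 Guarantees without low-dimensional structure

**Theorem 1.** *Let $\nu$ have finite Fisher information.*

*(i) Put $\kappa=\mathbb E_{x\sim\nu}[\operatorname{Tr}\nabla_x\nabla_yK(x,y)|_{y=x}]$, which equals $d$ for the Gaussian kernel. The output of Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{KSD}(\nu,\hat\nu)\le4\,\mathbb E\,\mathrm{KSD}(\nu_n,\nu)=\frac{4\,(I(\nu)+d^2+\kappa)}{n}.$$

*(ii) For $n\ge2$, the output of Algorithm 2 satisfies*

$$\big(\mathbb E\,\mathrm{SD}_{\mathcal F_1}(\nu,\hat\nu)^2\big)^{1/2}\le C\,\frac{d+\sqrt{I(\nu)}\,\log d}{\sqrt n}.$$

By part (i), the population KSD of the learned model is on average at most four times the KSD that the *true* model shows on the sample.

Corollary 2 of DBVB concerns sums of $J$ potentials of $k$ variables, with gradients that are Lipschitz and bounded by $\eta$. These targets have $I(\nu)\le J^2\eta^2$. At any fixed confidence level, Theorem 1 therefore replaces $n^{-1/(k+3)}$ by $n^{-1/2}$ for $\mathrm{SD}_{\mathcal F_1}$, and by $n^{-1}$ for the KSD. It uses neither the projections nor the regularity of the gradients.

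**Proof sketch.** We process the samples one at a time and maintain a test function that records the violations of Stein's identity so far. The next energy is chosen so that this test function has a small expected payoff under every target (Lemma 5). The accumulated violation then grows like $\sqrt n$. Since $T_f$ is affine in $f$, averaging the energies divides it by $n$. No uniform convergence over energies is needed.

### 4.2 Lower bounds for all estimators

**Theorem 2.** *The following hold for every estimator and both choices of $D$.*

*(i) If $\beta>0$ and $n\ge d^5/\beta^2$, then*
$$\sup_{g\in\mathcal B_{\mathcal F_2}(\beta)}\mathbb E\,D(\nu_g,\hat\nu)^2\ge c\,\frac{d^2}{n}.$$

*(ii) If $B\ge1$ and $n\ge\max(d^5,B^2)$, then*
$$\sup_{\nu:\,I(\nu)\le B^2}\mathbb E\,D(\nu,\hat\nu)^2\ge c\,\frac{d^2+B^2}{n}.$$

In the range of (ii), the minimax Gaussian KSD is thus $\Theta((d^2+B^2)/n)$ with absolute constants. The minimax root mean square $\mathrm{SD}_{\mathcal F_1}$ is $\Theta(d/\sqrt n)$ when $B\le d/\log d$, and is determined up to a factor $\log d$ otherwise.

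Since $\mathcal B_{\mathcal F_2}(\beta)\subset\mathcal B_{\mathcal F_1}(\beta)$, part (i) answers the question of DBVB about the ambient dimension. When the target lies in such a ball and $\beta\le\sqrt d$, their own estimator attains the bound.

**Proposition 3.** *Let $\nu\ll\tau$ and $\mathcal F\subset\mathcal B_{\mathcal F_1}(\beta)$. If $\hat f$ minimizes $\mathrm{SD}_{\mathcal F_1}(\nu_n,\nu_f)$ over $\mathcal F$, then*

$$\big(\mathbb E\,\mathrm{SD}_{\mathcal F_1}(\nu,\hat\nu)^2\big)^{1/2}\le\inf_{f\in\mathcal F}\mathrm{SD}_{\mathcal F_1}(\nu,\nu_f)+C\,\frac{d+\beta\sqrt d}{\sqrt n}.$$

### 4.3 Lower bounds for proper estimators

Theorem 1 applies to every Lipschitz target energy. One might expect the same rate from selecting within any class of such energies that contains the target. This is false for every selection rule.

**Theorem 4.** *The following hold for both choices of $D$.*

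*(i) For $0<B\le d$ and $n\ge1$, there is a finite class $\mathcal F$ of $B$-Lipschitz energies such that every proper estimator satisfies*
$$\max_{g\in\mathcal F}\ \mathbb P\Big(D(\nu_g,\hat\nu)\ge c\,(B/d)^2\,n^{-2/(d+2)}\Big)\ge\frac12 .$$

*(ii) If $d\ge4$, every finite class $\mathcal F$ of $B$-Lipschitz energies has a proper estimator with*
$$\max_{g\in\mathcal F}\ \mathbb E\,D(\nu_g,\hat\nu)\le C(d,B)\,n^{-2/(d+2)}.$$

Take $B=d$ and $n=2^d$ in (i). Every proper estimator then has error at least an absolute constant. On the same targets, Theorem 1 reaches error $\varepsilon$ with $O(d^2\log^2d/\varepsilon^2)$ samples.

Theorems 2 and 3 of DBVB assume only a uniform gradient bound on $\mathcal F$. For a target in the class, they assert the rate $n^{-1/2}$ for $\mathrm{SD}_{\mathcal F_1}$ and for the KSD, respectively. (We read the approximation term of their Theorem 3 as the Fisher divergence, as its proof does.) Part (i) contradicts the first statement for $d\ge3$ and the second for $d\ge7$. In both proofs, a deviation bound for a fixed $f$ is applied to the data-dependent $\hat f$. Proposition 3 supplies the missing uniformity for $\mathrm{SD}_{\mathcal F_1}$ on network balls. The maximum likelihood results of DBVB are unaffected.

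## 5 Algorithms

Both estimators are built from one operation, which turns a test function into an energy. The two lemmas of this section are proved in Appendix B.

### 5.1 The stationary energy of a test function

For Lipschitz $h$, let $q_h$ be the invariant probability density of the diffusion on $\mathbb S^d$ with generator $\varphi\mapsto\Delta\varphi-\langle h,\nabla\varphi\rangle$. It is positive and $C^1$. Define the **stationary energy** $F[h]=-\log q_h$. If $h=\nabla f$, then $F[h]=f$ up to a constant. In general the diffusion is not reversible.

**Lemma 5.** *Let $h$ be Lipschitz and $f=F[h]$. For every $\nu$ with finite Fisher information,*
$$\mathbb E_\nu[T_fh]=-\mathbb E_\nu\langle\nabla f,\nabla f+s_\nu\rangle\le\tfrac12\big(I(\nu)-\mathbb E_\nu|\nabla f|^2\big).$$

The bound does not grow with $h$, and its negative term pays for the variance of the next update.

### 5.2 Algorithm for the KSD

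Define $\xi_f(x)=-(\nabla f(x)+d\,x)K(x,\cdot)+\nabla_xK(x,\cdot)\in\mathcal H_0^m$. By the reproducing property, $\langle\xi_f(x),h\rangle=T_fh(x)$.

> **Algorithm 1.** Set $S_0=0$. For $t=1,\dots,n$, set
> $$f_t=F[S_{t-1}/2],\qquad S_t=S_{t-1}+\xi_{f_t}(x_t).$$
> Output $\hat f=\frac1n\sum_{t=1}^nf_t$.

### 5.3 Algorithm for the $\mathcal F_1$ Stein discrepancy

Let $N=\lfloor n/2\rfloor$, and let $\Theta$ be a finite $N^{-1/2}$-net of $\mathbb S^d$. Equip $V_0=\operatorname{span}\{\sigma_\theta:\theta\in\Theta\}$ with the norm $\|\cdot\|_\Theta$ given by the least $\ell^1$ norm of the coefficients. On $V=V_0^m$ put $\|h\|^2=\sum_i\|h_i\|_\Theta^2$ and $\|h\|_\infty=\sup_x|h(x)|$. The following regularizer replaces the Hilbert norm.

**Lemma 6.** *There are $\Lambda\in[1,C\log d]$ and a continuous, even, 2-homogeneous function $R$ on $V$ such that, for all $h,h'$,*
$$\tfrac12\Lambda^2\|h\|^2\le R(h)\le\Lambda^2\|h\|^2,\qquad\frac{R(h)+R(h')}2-R\Big(\frac{h+h'}2\Big)\ge\frac18\|h-h'\|_\infty^2 .$$

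For a linear functional $\ell$ on $V$, let $h_\ell$ be the unique maximizer of $\ell(h)-R(h)$. The divergence of a ReLU field is discontinuous, so we estimate its mean on a separate half of the sample. It then enters as a known term, as in optimistic online learning (Rakhlin and Sridharan, 2013).

> **Algorithm 2.** Set $\hat b(h)=\frac1N\sum_{t=N+1}^{2N}\operatorname{div}h(x_t)$ and $S_0=0\in V^*$. For $t=1,\dots,N$, set
> $$h_t=h_{S_{t-1}+\hat b},\qquad f_t=F[h_t/4],$$
> $$g_t(h)=-\langle\nabla f_t(x_t),h(x_t)\rangle,\qquad S_t=S_{t-1}+\hat b+g_t.$$
> Output $\hat f=\frac1N\sum_{t=1}^Nf_t$.

Either output can be replaced by a finite shallow ReLU network with biases, at arbitrarily small cost. Indeed, all test functions satisfy $|h|\le1$, so the discrepancy changes by at most the uniform distance between the gradients. Polynomials are dense in $C^1$, and each is a sum of ridge polynomials, which can be interpolated piecewise linearly. We claim no bound on the width or norm of this network.

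## 6 Conclusions and discussion

Learning an EBM in Stein discrepancy is a parametric-rate problem as soon as the target has finite Fisher information, and its cost in the ambient dimension is linear. A dimension-free exponent in this loss is therefore not, on its own, evidence that a model has found hidden structure. The curse of dimensionality does appear when the output is confined to a prescribed class.

Our guarantees are statistical. Each iteration needs the score of the stationary law of a diffusion, and we do not know whether the same rates can be reached in time polynomial in $d$. We also leave open whether the factor $\log d$ in Theorem 1(ii) is needed, the proper rate for $d\in\{2,3\}$, and the best rate for norm-constrained networks on unstructured targets.

## References

- Abernethy, Bartlett, Hazan (2011). Blackwell approachability and no-regret learning are equivalent. *COLT*.
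- Audibert, Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*.
- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Barp, Briol, Duncan, Girolami, Mackey (2019). Minimum Stein discrepancy estimators. arXiv:1906.08283.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Blum, Mansour (2007). From external to internal regret. *JMLR*.
- Bogachev, Krylov, Röckner (2001). On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. *Comm. PDE*.
- Bousquet, Kane, Moran (2019). The optimal approximation factor in density estimation. *COLT*.
- Charikar, Chekuri, Goel, Guha, Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
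- Chwialkowski, Strathmann, Gretton (2016). A kernel test of goodness of fit. *ICML*.
- Cribeiro-Ramallo, Aich, Kalinke, Aich, Szabó (2025). The minimax lower bound of kernel Stein discrepancy estimation. arXiv:2510.15058.
- Domingo-Enrich, Bietti, Vanden-Eijnden, Bruna (2021). On energy-based models with overparametrized shallow neural networks. arXiv:2104.07531.
- Domingo-Enrich, Mroueh (2021). Separation results between fixed-kernel and feature-learning probability metrics. arXiv:2106.05739.
- Farina, Perdomo (2026). Defensive generation. arXiv:2602.21390.
- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Gogolashvili (2026). Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367.
- Gorham, Mackey (2015). Measuring sample quality with Stein's method. *NeurIPS*.
- Grathwohl, Wang, Jacobsen, Duvenaud, Zemel (2020). Learning the Stein discrepancy for training and evaluating energy-based models without sampling. *ICML*.
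- Hart, Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Liu, Lee, Jordan (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.
- Liu, Mackey, Oates (2026). Probabilistic inference and learning with Stein's method. arXiv:2603.07467.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Rakhlin, Sridharan (2013). Online learning with predictable sequences. *COLT*.
- Singh, Uppal, Li, Li, Zaheer, Póczos (2018). Nonparametric density estimation under adversarial losses. arXiv:1805.08836.
- Van den Broeck, Esposito (2010). Three faces of the second law. II. Fokker–Planck formulation. *Phys. Rev. E*.
- van der Vaart, Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. *AISTATS*.
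- Wibisono, Wu, Yang (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

## A Proofs of Section 4

### A.1 Proof of Theorem 1

Write $I=I(\nu)$ and $v_t=\mathbb E_\nu|\nabla f_t|^2$. Let $\mathbb E_t$ denote expectation over $x_t$ alone. The energy $f_t$ does not depend on $x_t$, and $v_t$ is finite because $f_t\in C^1$.

**Part (i).** Since $K$ is symmetric and constant on the diagonal, $\nabla_xK(x,y)|_{y=x}=0$. Also $\nabla f(x)\perp x$. Hence, with $A=d^2+\kappa$,
$$\mathbb E_\nu\|\xi_f(x)\|^2=\mathbb E_\nu|\nabla f|^2+A .$$
The same computation applies with $s_\nu$ in place of $-\nabla f$, in which case the feature has mean zero. This gives $\mathbb E\,\mathrm{KSD}(\nu_n,\nu)=(I+A)/n$.

Let $\bar\xi_t=\mathbb E_\nu\xi_{f_t}$. Lemma 5 with $h=S_{t-1}/2$ gives $\langle S_{t-1},\bar\xi_t\rangle\le I-v_t$. Expanding the square,
$$\mathbb E_t\|S_t\|^2+(v_t+A)\le\|S_{t-1}\|^2+2(I+A).$$
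All terms are nonnegative, so induction shows that they are integrable and that
$$\mathbb E\|S_n\|^2+\sum_t\mathbb E(v_t+A)\le2n(I+A).$$

The martingale $M_n=\sum_t(\xi_{f_t}(x_t)-\bar\xi_t)$ satisfies $\mathbb E\|M_n\|^2\le\sum_t\mathbb E(v_t+A)$. Since $\xi_f$ is affine in $f$, we have $n\,\mathbb E_\nu\xi_{\hat f}=S_n-M_n$. Therefore
$$n^2\,\mathbb E\,\mathrm{KSD}(\nu,\hat\nu)\le2\,\mathbb E\|S_n\|^2+2\,\mathbb E\|M_n\|^2\le4n(I+A).$$

**Part (ii).** Let $\Phi(\ell)=\max_h\{\ell(h)-R(h)\}$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|$. We use four properties.

- (a) If $|g(h)|\le G\|h\|_\infty$ for all $h$, then $\Phi(\ell+g)\le\Phi(\ell)+g(h_\ell)+G^2/2$.
- (b) $\Phi(\ell+\ell')\le\Phi(\ell)+\ell'(h_{\ell+\ell'})$.
- (c) $\Phi(\ell\pm\ell')\le2\Phi(\ell)+2\Phi(\ell')$.
- (d) $\|\ell\|_*^2\le4\Lambda^2\Phi(\ell)$ and $\Lambda^2\|h_\ell\|^2\le2\Phi(\ell)$.

Iterating the midpoint inequality of Lemma 6 towards $h_\ell$ gives $\ell(h)-R(h)\le\Phi(\ell)-\frac12\|h-h_\ell\|_\infty^2$, which implies (a). Property (b) follows from the definition. Property (c) holds because $\Phi$ is convex, even and 2-homogeneous. For (d), use the two bounds on $R$ and the identity $R(h_\ell)=\Phi(\ell)$, which follows from homogeneity.

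Condition on the second half of the sample. Almost surely none of these points lies on a kink of a neuron in $\Theta$, so $\hat b$ is a linear functional on $V$. Put $b(h)=\mathbb E_\nu\operatorname{div}h$, $\varepsilon=\|\hat b-b\|_*$, $\bar g_t=\mathbb E_tg_t$ and $G_t=|\nabla f_t(x_t)|$. By (a) and (b),
$$\Phi(S_t)\le\Phi(S_{t-1})+(b+g_t)(h_t)+\varepsilon\|h_t\|+G_t^2/2 .$$
Since $h_t=h_{S_t-g_t}$ and $\Phi(g_t)\le G_t^2/2$, properties (c) and (d) give
$$\varepsilon\|h_t\|\le\frac{\Lambda^2\|h_t\|^2}{8N}+\frac{2N\varepsilon^2}{\Lambda^2}\le\frac{\Phi(S_t)}{2N}+\frac{G_t^2}4+\frac{2N\varepsilon^2}{\Lambda^2}.$$
Lemma 5 with $h=h_t/4$ gives $(b+\bar g_t)(h_t)\le2(I-v_t)$. With $\rho=1-1/(2N)$, we obtain
$$\rho\,\mathbb E_t\Phi(S_t)+v_t\le\Phi(S_{t-1})+2I+2N\varepsilon^2/\Lambda^2 .$$
Multiply by $\rho^{t-1}$, take expectations and sum. Since $\rho^N\ge1/2$,
$$\mathbb E\,\Phi(S_N)+\sum_t\mathbb Ev_t\le W:=4NI+4N^2\varepsilon^2/\Lambda^2 .$$

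Let $M_N=\sum_t(g_t-\bar g_t)$. Applying (a) at each step with $G=G_t+\sqrt{v_t}$ gives $\mathbb E\,\Phi(M_N)\le2\sum_t\mathbb Ev_t$. By (c) and (d), $\mathbb E\|S_N-M_N\|_*^2\le16\Lambda^2W$. On $V$, the functional $\hat\ell(h)=\mathbb E_\nu T_{\hat f}h$ equals $(S_N-M_N)/N+b-\hat b$. Hence
$$\mathbb E\|\hat\ell\|_*^2\le128\,\Lambda^2I/N+130\,\varepsilon^2 .$$

Moving each neuron to a nearest point of $\Theta$ changes a test function by at most $N^{-1/2}$ in $\|\cdot\|_\infty$, and places it in the unit ball of $V$. By (1),
$$\mathrm{SD}_{\mathcal F_1}(\nu,\hat\nu)\le\|\hat\ell\|_*+N^{-1/2}\,\mathbb E_\nu|\nabla\hat f+s_\nu| .$$
The last term has mean square at most $\frac2N(W/N+I)\le10I/N+8\varepsilon^2$. Finally, $\mathbb E\varepsilon^2\le Cd^2/N$ by Lemma 7 below. ∎

For a linear functional $\ell$, write $[\ell]^2=\sum_i\sup_\theta\ell(\sigma_\theta e_i)^2$. If $\ell$ commutes with integration over neurons, then $|\ell(h)|\le[\ell]$ for every neural test function $h$.

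**Lemma 7.** *Let $P=\mathbb E_{\nu_n}-\mathbb E_\nu$, and let $w$ be a fixed bounded vector field. Then*
$$\mathbb E[P\operatorname{div}]^2\le\frac{Cd^2}n,\qquad\mathbb E[P\langle w,\cdot\rangle]^2\le\frac{C\,\mathbb E_\nu|w|^2}n,\qquad\mathbb E\sup_{\vartheta\in\mathbb S^d}[P\langle\nabla\sigma_\vartheta,\cdot\rangle]^2\le\frac{Cd}n .$$

*Proof.* We have $w_i\sigma_\theta(x)=\operatorname{sign}(w_i)\,\sigma(\langle\theta,|w_i|x\rangle)$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent signs $\epsilon_t$,
$$\mathbb E\sup_\theta|P(w_i\sigma_\theta)|^2\le C\,\mathbb E\Big|\frac1n\sum_t\epsilon_t|w_i(x_t)|x_t\Big|^2=\frac{C\,\mathbb E_\nu w_i^2}n .$$
Summing over $i$ proves the second bound.

The class $\mathcal C$ of intersections of two half-spaces has VC dimension $O(d)$. For bounded scalar $u$, the uniform entropy inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives
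$$\mathbb E\sup_{E\in\mathcal C}|P(u\mathbf 1_E)|^2\le Cd\,\mathbb E_\nu u^2/n .\tag{2}$$
Let $\mathbf 1_\theta=\mathbf 1\{\langle\theta,x\rangle>0\}$. Then $\operatorname{div}(\sigma_\theta e_i)=\theta_i\mathbf 1_\theta-mx_i\sigma_\theta$. The first bound follows from (2) with $u=1$ and the second bound with $w=mx$.

For the third bound, write $\sigma_\theta\nabla_i\sigma_\vartheta=\vartheta_i\mathbf 1_\vartheta\sigma_\theta-x_i\sigma_\vartheta\sigma_\theta$. Since $\sigma_\theta=\int_0^1\mathbf 1\{\langle\theta,x\rangle>r\}\,dr$, both $\mathbf 1_\vartheta\sigma_\theta$ and $\sigma_\vartheta\sigma_\theta$ are averages of indicators from $\mathcal C$. Apply (2) with $u=1$ and $u=x_i$, and use $|\vartheta|=|x|=1$. ∎

### A.2 Proof of Theorem 2

Linear test functions suffice. For a matrix $A$,
$$T_f(Ax)=\langle A,Y_f(x)\rangle,\qquad Y_f(x)=\mathrm{Id}-mxx^\top-\nabla f(x)x^\top .$$
The function $\langle a,x\rangle$ has $\mathcal F_1$ norm at most $2|a|$. Its norm for the Gaussian kernel $e^{\langle x,y\rangle-1}$ is at most $\sqrt e\,|a|$, because $e^{\langle x,y\rangle}-\langle x,y\rangle$ is positive semidefinite. In both cases,
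$$D(\nu,\nu_f)\ge\tfrac12\|\mathbb E_\nu Y_f\|_{\mathrm F}.\tag{3}$$
We combine this with a variant of the van Trees argument (Gill and Levit, 1995).

**Lemma 8.** *Let $\phi:\mathbb S^d\to\mathbb R^M$ satisfy $|\phi|\le\rho$ almost everywhere under $\nu_0$, and put $d\nu_a\propto e^{\langle a,\phi\rangle}d\nu_0$. Draw $a$ from the density $\mu(a)=\prod_jr^{-1}\cos^2(\frac{\pi a_j}{2r})$ on $[-r,r]^M$, and then draw $n$ samples from $\nu_a$. Let $\zeta:\mathbb S^d\to\mathbb R^M$ be a bounded function chosen from the samples and independent randomness. If $\mathbb E_{\nu_a}\langle\zeta,\phi\rangle$ is integrable, then*
$$\big|\mathbb E\,\mathbb E_{\nu_a}\langle\zeta,\phi\rangle\big|\le\Big(\rho+\sqrt{n\rho^2+\pi^2M/r^2}\Big)\big(\mathbb E|\mathbb E_{\nu_a}\zeta|^2\big)^{1/2}.$$

*Proof.* Assume that the right side is finite. For fixed $\zeta$, the map $Z(a)=\mathbb E_{\nu_a}\zeta$ satisfies
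$$\sum_j\partial_{a_j}Z_j=\mathbb E_{\nu_a}\langle\zeta,\phi\rangle-\langle Z,\mathbb E_{\nu_a}\phi\rangle .$$
Integrate by parts in $a$ against the joint density of $a$ and the samples, which vanishes on the boundary of the cube. The left side has expectation $-\mathbb E\langle Z,U\rangle$, where $U=\nabla\log\mu(a)+\sum_t(\phi(x_t)-\mathbb E_{\nu_a}\phi)$. The terms of $U$ are orthogonal, so $\mathbb E|U|^2\le\pi^2M/r^2+n\rho^2$. Conclude by Cauchy–Schwarz. ∎

In both parts below, let $\mathcal E^2=\mathbb E\|\mathbb E_{\nu_a}Y_{\hat f}\|_{\mathrm F}^2$. By (3) it suffices to bound $\mathcal E$ from below, so we may assume it is finite.

**Part (i).** Take $\nu_0=\tau$, $\phi=xx^\top$, $M=m^2$, $\rho=1$ and $r=\beta/(5m^{3/2})$.

We first check that the targets lie in the ball. An energy of $\nu_a$ is the degree-two spherical harmonic $g_a=\operatorname{Tr}(a)/m-x^\top ax$, and $\|g_a\|_{L^2}^2\le2\|a\|_{\mathrm F}^2/(m(m+2))$. By the Funk–Hecke formula, $\int\sigma_\theta\,g_a(\theta)\,d\tau(\theta)=\lambda g_a$. Writing $z$ for one coordinate of a uniform point,
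$$\lambda=\mathbb E\Big[\sigma(z)\frac{mz^2-1}{m-1}\Big]=\frac{\mathbb E|z|}{2(m+1)}\ge\frac{\sqrt{2/(\pi m)}}{2(m+1)} .$$
Thus $\|g_a\|_{\mathcal F_2}\le\|g_a\|_{L^2}/\lambda\le5\sqrt m\,\|a\|_{\mathrm F}\le\beta$.

Now take $\zeta=Y_{\hat f}$. Since $\nabla\hat f(x)\perp x$, we have $\langle\zeta,\phi\rangle=-d$ for every estimator. Lemma 8 gives
$$d\le\Big(1+\sqrt{n+25\pi^2m^5/\beta^2}\Big)\mathcal E\le C\sqrt n\,\mathcal E .$$

**Part (ii).** Write the first two coordinates of $x$ as $u(\cos\alpha,\sin\alpha)$. For $0<\alpha_0\le1/2$, take
$$d\nu_0\propto u^{2d}\cos^2\Big(\frac{\pi\alpha}{2\alpha_0}\Big)\mathbf 1_{|\alpha|\le\alpha_0}\,d\tau,\qquad\phi=\tan\alpha,$$
with $M=1$, $\rho=2\alpha_0$ and $r=1/\alpha_0$. The square root of each density $d\nu_a/d\tau$ is Lipschitz.

Under $\nu_a$, the variables $u$ and $\alpha$ are independent and $u^2\sim\mathrm{Beta}(d+1,\frac{d-1}2)$, so $\mathbb Eu^{-2}\le3/2$. The tilt $a\tan\alpha$ is bounded by $2$ and its derivative by $2/\alpha_0$. Hence the law of $\alpha$ has Fisher information at most $C/\alpha_0^2$. Since $|\nabla u|\le1$ and $|\nabla\alpha|=1/u$, there is an absolute constant $C_1$ with
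$$I(\nu_a)\le\tfrac12C_1^2(d^2+\alpha_0^{-2}).$$

If $B\le C_1d$, the claim follows from (i) with $\beta=1$, whose targets have Fisher information at most $1$. Otherwise set $\alpha_0=C_1/B\le1/2$, so that $I(\nu_a)\le B^2$. Take $\zeta=(Y_{\hat f})_{21}$. Then $\zeta\phi=(Y_{\hat f})_{22}-1$, and Lemma 8 gives $1-\mathcal E\le6\alpha_0\sqrt n\,\mathcal E$. Since $n\ge B^2$, this yields $\mathcal E\ge cB/\sqrt n$. ∎

### A.3 Proof of Proposition 3

Uniformly over $f\in\mathcal B_{\mathcal F_1}(\beta)$,
$$\big|\mathrm{SD}_{\mathcal F_1}(\nu_n,\nu_f)-\mathrm{SD}_{\mathcal F_1}(\nu,\nu_f)\big|\le[P\operatorname{div}]+\beta\sup_\vartheta[P\langle\nabla\sigma_\vartheta,\cdot\rangle].$$
The excess discrepancy of an empirical minimizer is at most twice the right side. Apply Lemma 7. ∎

### A.4 Proof of Theorem 4

**Part (i).** Let $z=\langle e_1,x\rangle$, and define the bands
$$\Omega=\{0<\sqrt m\,z<2/3\},\qquad\Omega'=\{1/4\le\sqrt m\,z\le1/2\}.$$
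The density of $\sqrt m\,z$ is bounded below on $[0,1/2]$ uniformly in $m$, so $\tau(\Omega')\ge c$. The measure $v(r)$ of a geodesic ball of radius $r$ is proportional to $\int_0^r\sin^{d-1}$. It satisfies $v(r)\le r^d$, and $v(\lambda r)\le\lambda^dv(r)$ for $\lambda\ge1$. Fix $0<\epsilon\le1/6$ and put $\delta=\epsilon/d$.

*Step 1: disjoint bumps with constant total mass.* We use random ball carving, as in Charikar et al. (1998). Draw $N=\lceil1/(2v(\epsilon+\delta))\rceil$ independent uniform centers. Let $E_j$ be the set of points of $\Omega$ at distance less than $\epsilon$ from center $j$ and more than $\epsilon$ from all other centers. These sets are open and disjoint. Put
$$\varphi_j=\min\{1,\operatorname{dist}(\cdot,E_j^c)/\delta\},\qquad w_j=\int\varphi_j^2\,d\tau\le\epsilon^d .$$

A point $x\in\Omega'$ is at distance at least $\delta$ from $\Omega^c$. Thus some $\varphi_j(x)$ equals $1$ if one center is within $\epsilon-\delta$ of $x$ and all others are farther than $\epsilon+\delta$. This has probability at least
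$$Nv(\epsilon-\delta)\big(1-(N-1)v(\epsilon+\delta)\big)\ge\frac14\Big(\frac{d-1}{d+1}\Big)^d\ge\frac1{36}.$$
We may therefore fix centers with $W:=\sum_jw_j\ge c_0$, an absolute constant.

*Step 2: one test function separates all pairs.* Let $a=B\delta/2\le\epsilon/2$. For $\omega\in\{\pm1\}^N$, define
$$p_\omega(x)=1+a\sum_j\omega_j\big(\varphi_j(x)-\varphi_j(-x)\big),\qquad g_\omega=-\log p_\omega .$$
The sets $\pm E_j$ are all disjoint. So $p_\omega$ is a probability density and $|\nabla g_\omega|\le a/(\delta(1-a))\le B$. Write $\nu_\omega$ for the corresponding measure.

Take $h(x)=ze_1$. Its divergence $1-mz^2$ is even and is at least $1/2$ on $\Omega$. By (1),
$$\mathbb E_{\nu_\omega}T_{g_{\omega'}}h=\int\big\langle p_\omega\nabla\log(p_{\omega'}/p_\omega),h\big\rangle\,d\tau .$$
Only indices with $\omega_j\ne\omega'_j$ contribute. For such an index, put $u(x)=a\omega_j(\varphi_j(x)-\varphi_j(-x))$. On $\pm E_j$ we have $p_\omega=1+u$ and $p_{\omega'}=1-u$, so
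$$p_\omega\nabla\log(p_{\omega'}/p_\omega)=2\nabla\log(1-u).$$
Integrating by parts and pairing $x$ with $-x$, the contribution of $j$ is
$$-2\int\log(1-u)\operatorname{div}h\,d\tau=-2\int_{E_j}\log(1-a^2\varphi_j^2)\operatorname{div}h\,d\tau\ge a^2w_j .$$
By (3),
$$D(\nu_\omega,\nu_{\omega'})\ge\frac{a^2}2\sum_{j:\,\omega_j\ne\omega_j'}w_j .\tag{4}$$

*Step 3: packing.* Use the sum in (4) as a weighted Hamming distance. By Hoeffding's inequality, a ball of radius $W/4$ contains at most a fraction $\exp(-W^2/(8\sum_jw_j^2))\le\exp(-c_0\epsilon^{-d}/8)$ of the cube. A maximal $W/4$-separated set therefore defines a class $\mathcal F$ with $\log|\mathcal F|\ge c_0\epsilon^{-d}/8$.

Also $D_{\mathrm{KL}}(\nu_\omega\|\tau)\le a^2\le\epsilon^2$. For $g$ uniform in $\mathcal F$, Fano's inequality gives
$$\mathbb P(\hat f\ne g)\ge1-\frac{8\epsilon^d(n\epsilon^2+\log2)}{c_0}.$$
This is at least $1/2$ for $\epsilon=c_1n^{-1/(d+2)}$ with $c_1=\min(1/6,c_0/32)$. If the estimator is proper and $\hat f\ne g$, then (4) gives $D(\nu_g,\hat\nu)\ge a^2W/8\ge c(B/d)^2n^{-2/(d+2)}$.

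**Part (ii).** Constants may now depend on $d$ and $B$. Normalize the energies so that $p_f=e^{-f}$ is a density. These densities and their mixtures lie in $[e^{-\pi B},e^{\pi B}]$ and have $B$-Lipschitz logarithms. Moreover $|T_fh|\le C$ for every $B$-Lipschitz $f$ and every test function $h$.

Since $\mathcal F$ is finite and estimators may be randomized, the minimax theorem reduces the claim to bounding the Bayes risk of an arbitrary prior. Draw $g$ from the prior, and draw an infinite i.i.d. sequence from $\nu_g$. Put
$$\bar p_t=\mathbb E[p_g\mid x_1,\dots,x_t],\qquad e_t=\mathbb E\|p_g-\bar p_t\|^2_{L^2(\tau)},\qquad\eta=n^{-2/(d+2)} .$$
A histogram with $O(r^{-d})$ cells of diameter at most $r$ has squared $L^2$ risk at most $C(r^2+r^{-d}/t)$. The posterior mean does at least as well on average, so $e_t\le C\eta$ for $t\ge n/2$.

We next choose a time at which the posterior mean is stable, as in pinning arguments (Montanari, 2008). Let $M=\lceil\eta^{-2}\rceil$. The sum of $e_t-e_{t+M}$ over integers $t\in[n/2,n]$ is at most $CM\eta$. Since $\bar p_t$ is a martingale, some deterministic $t$ in this range satisfies
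$$\mathbb E\|\bar p_{t+M}-\bar p_t\|_{L^2}^2=e_t-e_{t+M}\le CM\eta/n\le C\eta^2 .\tag{5}$$
The last step uses $d\ge4$. Let $\hat f\in\mathcal F$ be a draw from the posterior given $x_1,\dots,x_t$.

We claim that every $B$-Lipschitz $f$ chosen from $x_1,\dots,x_t$ and independent randomness satisfies
$$\mathbb E\sup_h\Big|\int(p_g-\bar p_t)\,T_fh\,d\tau\Big|\le C\eta .\tag{6}$$
Let $Z(h)=\int p_gT_fh\,d\tau$, and let $Z'(h)$ be the average of $T_fh$ over $x_{t+1},\dots,x_{t+M}$. Conditioning on $(g,f)$ gives $\mathbb E\sup_h|Z-Z'|\le C/\sqrt M\le C\eta$. This follows from Lemma 7 in the neural case, and from a variance computation in the kernel case. Given $f$ and $x_1,\dots,x_{t+M}$, the functional $Z'$ is known and $Z(h)$ has conditional mean $Z''(h)=\int\bar p_{t+M}T_fh\,d\tau$. Jensen's inequality gives $\mathbb E\sup_h|Z''-Z'|\le C\eta$. Together with (5), this proves (6).

Finally, put $\bar f=-\log\bar p_t$. By (1) and integration by parts,
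$$\int p_gT_{\hat f}h\,d\tau=\int(p_g-\bar p_t)T_{\hat f}h\,d\tau+\int(\hat f-\bar f)\,\bar p_t\,T_{\bar f}h\,d\tau .$$
The first term is controlled by (6). In the second,
$$(\hat f-\bar f)\bar p_t=-(p_{\hat f}-\bar p_t)+O\big((p_{\hat f}-\bar p_t)^2\big).$$
The tuple $(\hat f,x_1,\dots,x_t)$ has the same law as $(g,x_1,\dots,x_t)$. So the linear part is controlled by (6) with $f=\bar f$, and the quadratic part contributes at most $Ce_t$ in expectation. Hence $\mathbb E\,D(\nu_g,\hat\nu)\le C\eta$. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5

We use the following standard fact. A diffusion with generator $\Delta-\langle h,\nabla\cdot\rangle$ and Lipschitz $h$ on a compact connected manifold has a unique invariant probability measure. Its density $q$ is strictly positive and lies in $W^{1,r}$ for all finite $r$ (Bogachev et al., 2001). It satisfies
$$\int\langle\nabla q+qh,\nabla\varphi\rangle\,d\tau=0\quad\text{for all smooth }\varphi .\tag{7}$$
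Since $\Delta q=-\operatorname{div}(qh)\in L^r$, elliptic regularity gives $q\in W^{2,r}\subset C^1$ for $r>d$. These estimates and uniqueness also make $q$ depend continuously on $h$, so the algorithms are measurable.

The field $\nabla q+qh=q(h-\nabla f)$ is bounded, so (7) extends to $\varphi\in W^{1,1}$. Take $\varphi=p/q$, where $p=d\nu/d\tau$. Then $\nabla\varphi=(p/q)(s_\nu+\nabla f)$, and (7) becomes
$$\mathbb E_\nu\langle h-\nabla f,\ s_\nu+\nabla f\rangle=0 .$$
With (1), this is the claimed equality. The inequality follows from $-\langle\nabla f,s_\nu\rangle\le\frac12|\nabla f|^2+\frac12|s_\nu|^2$. ∎

### B.2 Proof of Lemma 6

We decompose each neuron across Gaussian scales, in the spirit of chained PAC-Bayes bounds (Audibert and Bousquet, 2007). Let $\bar\sigma=\min(\sigma,1)$ and $\gamma_j=2^{-j}$. Let $G_\gamma$ denote convolution with $\mathcal N(0,\gamma^2)$. Put $\psi_1=\bar\sigma$, and $\psi_j=\bar\sigma-G_{\sqrt3\gamma_j}\bar\sigma$ for $j\ge2$. Then $|\psi_j|\le2\gamma_j$, and $\sum_jG_{\gamma_j}\psi_j$ telescopes to $\bar\sigma$. For $\theta,x\in\mathbb S^d$ this gives
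$$\sigma_\theta(x)=\sum_{j\ge1}\mathbb E_{y\sim\mathcal N(\theta,\gamma_j^2\mathrm{Id})}\,\psi_j(\langle y,x\rangle).\tag{8}$$

Set $r_j=\min(4^j,1+mj)$ and $p_j=1+1/r_j$. Let $\mu_j=\mathcal N(0,\gamma_j^2\mathrm{Id})$ if $r_j=4^j$, and $\mu_j=\mathcal N(0,\mathrm{Id})$ otherwise. Write $\|\cdot\|_j$ for the norm of $L^{p_j}(\mu_j)$.

The density of $\mathcal N(\theta,\gamma_j^2\mathrm{Id})$ with respect to $\mu_j$ has $\|\cdot\|_j$ norm at most $e$. In the first case the norm equals $\exp((p_j-1)/(2\gamma_j^2))=\sqrt e$. In the second case the density is at most $e\gamma_j^{-m}\le e^{r_j}$ and has integral one, which gives the bound.

Put $L=\sum_j\gamma_j\sqrt{r_j}$. Every term is at most $1$, the first equals $1$, and the terms with $j>\log_2m$ are at most $2^{-j/2}\sqrt{2j}$. Thus $1\le L\le C\log d$. For $\varphi\in V_0$, define
$$Q(\varphi)=\inf\Big\{\sum_j\gamma_j\sqrt{r_j}\,\|a_j\|_j^2\ :\ \varphi(x)=\sum_j\int a_j(y)\,\psi_j(\langle y,x\rangle)\,d\mu_j(y)\ \text{ for all }x\Big\}.$$
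This is the square of a seminorm, and (8) gives $Q(\varphi)\le e^2L\|\varphi\|_\Theta^2$.

For $1<p\le2$, the uniform convexity inequality in $L^p$ (Ball et al., 1994) states that
$$\frac{\|a\|_p^2+\|a'\|_p^2}2-\Big\|\frac{a+a'}2\Big\|_p^2\ge\frac{p-1}4\|a-a'\|_p^2 .$$
Apply it to representations $(a_j)$ and $(a_j')$ of $\varphi$ and $\varphi'$. By Cauchy–Schwarz and $|\psi_j|\le2\gamma_j$, the total gain is at least
$$\frac14\sum_j\frac{\gamma_j}{\sqrt{r_j}}\|a_j-a_j'\|_j^2\ge\frac1{4L}\Big(\sum_j\gamma_j\|a_j-a_j'\|_j\Big)^2\ge\frac{\|\varphi-\varphi'\|_\infty^2}{16L}.$$
Taking infima over the representations,
$$\frac{Q(\varphi)+Q(\varphi')}2-Q\Big(\frac{\varphi+\varphi'}2\Big)\ge\frac{\|\varphi-\varphi'\|_\infty^2}{16L}.$$
Set $\Lambda=2eL$ and $R(h)=\frac12\Lambda^2\|h\|^2+2L\sum_iQ(h_i)$. Since $\|h\|_\infty^2\le\sum_i\|h_i\|_\infty^2$, this function has all the stated properties. ∎
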